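# Worst-Case Shifts and Unbiased Domination of Optimal Multidimensional Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We describe the worst-case shifts of the vector differentially private (DP) mechanism that is optimal under many compositions, and we use this description to improve that mechanism at every input. The setting is $\ell^2$ sensitivity and a mean squared error budget $C$ in dimension $m\ge3$, with privacy measured by KL-divergence. First, we prove that the optimal additive noise is unique and smooth, and that only finitely many shift lengths are worst-case for it. Their number is at least of order $C^{-1/2}$. Second, we construct an unbiased mechanism with strictly smaller variance in every direction at every input, and strictly smaller worst-case KL-divergence around every input. Its noise can share any finite number of moments with a scaled-down copy of the optimal noise. This is a form of Stein's paradox without bias. Finally, we show that such an improvement is impossible in dimensions one and two, and that symmetric noise and unbiased post-processing cannot achieve it in any dimension.**

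Complete proofs are given in the appendices.

## I. Introduction

Differential privacy (DP) [2] protects a dataset by randomizing the answers to queries. In applications such as private model training [3], the queries are vectors and there are very many of them. Alghamdi et al. [1], extending the scalar theory of [4], showed that the best mechanism in this *large-composition regime* minimizes a worst-case Kullback-Leibler (KL) divergence, and that additive, spherically symmetric noise attains the minimum. No formula for this noise is known. They therefore worked with *monotone* noise, for which the longest shift is a worst-case shift.

We ask what happens for the optimal noise itself. *Which shifts are worst-case for it, and do they leave room to improve it?* A worst-case shift gives a privacy constraint with no slack, at every input. If there are few such constraints, one may hope to let the noise depend on the input and do better everywhere. We show that this is so, even if the mechanism must remain unbiased.

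Wei et al. [5] recently compared additive mechanisms in the single-shot setting and identified the worst-case shift for a parametric monotone family. We know of no result on the worst-case shifts of the optimizer in [1]. The nearest analogue is Smith's theorem that the amplitude-constrained Gaussian channel has a finitely supported optimal input [6], [7]. That theorem uses the analyticity of a given Gaussian density, whereas our density is the unknown.

Improving a minimax procedure everywhere in dimension at least three is Stein's phenomenon [8], [9]. In DP it has been used to denoise the Gaussian mechanism [10], [11], at the price of bias. For unbiased mechanisms, earlier work gives lower bounds at each input [12], [13]. In particular, Nikolov and Tang [13] show that Gaussian noise is nearly optimal at every dataset under concentrated DP. Such bounds lose constant factors, so they do not decide exact domination. Our contributions are:

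- We show that for $m\ge3$ and every budget, the optimal additive noise is unique and has finitely many worst-case shift lengths. We make no monotonicity assumption.
- We show that the number of these lengths grows at least like $C^{-1/2}$ as the budget $C$ tends to zero.
- We construct, for $m\ge3$ and every budget, an unbiased mechanism that beats the optimal additive one at every input and in every coordinate. Prescribing finitely many further moments of the noise, up to scale, does not remove the effect.
- We show that the threshold $m=3$ and the decay rate of our gain are both sharp, and that neither symmetric noise nor unbiased post-processing gives any gain.

Sec. II recalls the optimization problem. Sec. III describes the worst-case shifts. Sec. IV constructs the dominating mechanisms, and Sec. V gives the converse results.

### A. Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$, and $R=|z|$. The letter $\theta$ denotes a unit vector, $\sigma_r$ is the uniform law on the sphere of radius $r$, and $\sigma=\sigma_1$. The shift of a measure is $(T_aP)(A)=P(A-a)$, and $D_P(a):=D(P\|T_aP)$. The cost is quadratic throughout, and we scale the sensitivity to $1$. The letters $K$ and $c$ denote positive constants that may depend on $m$ and $C$ and may change between occurrences.

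## II. The Large-Composition Regime and Optimal Additive Noise

A mechanism is a Markov kernel $(P_x)_{x\in\mathbb R^m}$ that releases $Y\sim P_x$ on input $x$. Let $\varepsilon_k(\delta)$ be the least $\varepsilon$ for which its $k$-fold composition is $(\varepsilon,\delta)$-DP. Suppose the variance of $\log(dP_x/dP_{x'})$ under $P_x$ is bounded over $|x-x'|\le1$. Then, for $\delta\in(0,1/2)$, the ratio $\varepsilon_k(\delta)/k$ tends to $\sup_{|x-x'|\le1}D(P_x\|P_{x'})$ [1, Thm. 1]. This leads to the problem

$$
\mathrm{KL}^\star:=\inf_{(P_x)}\ \sup_{|x-x'|\le1}D(P_x\|P_{x'})\quad\text{subject to}\quad\sup_x\mathbb E_{P_x}|Y-x|^2\le C. \tag{1}
$$

By [1, Thms. 2 and 3], an additive mechanism $Y=x+Z$ attains the infimum, where $Z$ has a spherically symmetric density $p$. We fix this $Z$ and write $p=e^{-u}$. Since $D_p(a)<\infty$ for $|a|\le1$, the density is positive almost everywhere.

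As a function of $C$, the value $\mathrm{KL}^\star$ is convex and positive. The Gaussian mechanism shows that it is at most $m/(2C)$. It therefore has a negative subgradient $-\lambda$, and every noise law $P$ satisfies

$$
\sup_{|a|\le1}D_P(a)+\lambda\int|z|^2\,dP\ \ge\ \nu:=\mathrm{KL}^\star+\lambda C. \tag{2}
$$

In particular, $\mathbb E|Z|^2=C$.

## III. Worst-Case Shifts of the Optimal Mechanism

**Definition 1.** Let $D(r):=D_p(r\theta)$, which does not depend on $\theta$. The set of *worst-case shift lengths* is
$$\mathcal W:=\{r\in[0,1]:D(r)=\mathrm{KL}^\star\}.$$

We first derive an equation for $p$ from a least favorable distribution of shifts.

**Proposition 1.** *Let $m\ge3$. The optimal additive noise is unique. There is a rotation-invariant probability measure $\rho$, concentrated on $\{a:|a|\in\mathcal W\}$, such that, with $M\varphi:=\rho*\varphi$ and $t:=Mp/p$,*
$$
t=\lambda R^2+1-\nu+Mu-u. \tag{3}
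$$
*The function $u$ is smooth, and each of its derivatives has polynomial growth. Moreover,*
$$
t\ge c(1+R^2),\qquad |u(z+b)-u(z)|\le K\log(e+R)\quad\text{for }|b|\le1, \tag{4}
$$
*and, for large $R$,*
$$
cR\log R\le u(z)\le KR\log R,\qquad \sup_{|z'|\ge R-1}p(z')\le R^Kp(z). \tag{5}
$$

A smooth function can attain its maximum on any closed set, so Proposition 1 does not yet restrict $\mathcal W$. The next theorem controls all derivatives at once, well enough to make $D$ quasi-analytic.

**Theorem 1.** *Let $m\ge3$ and $C>0$. For all $n\ge1$, $z$ and $\theta$,*
$$
|\partial_\theta^np(z)|\le n!\,K^n\log^n(e+n+R)\,p(z). \tag{6}
$$
*The set $\mathcal W=\{r_1<\dots<r_J\}\subset(0,1]$ is finite and nonempty, and $\mathrm{KL}^\star-D$ vanishes to finite order at each $r_j$.*

No bound on $J$ holds uniformly in the budget.

**Theorem 2.** *For $m\ge3$, we have $J\ge c_mC^{-1/2}$, where $c_m>0$ depends only on $m$.*

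**Remark 1.** The least favorable shift distribution is thus a finite mixture of the laws $\sigma_{r_j}$. If $p$ is monotone, then $D$ is nondecreasing [1, Prop. 1], and finiteness forces $\mathcal W=\{1\}$. Theorem 1 is the statement that survives at all budgets.

## IV. Proposed Dominating Mechanisms

We now let the noise density at input $x$ be $p(1+h_x)$, for a small function $h_x$. To first order, $D(P_x\|P_{x+a})$ changes by
$$
\mathbb E\big[h_x(Z)\,(u(Z-a)-u(Z))\big]-\mathbb E\,h_{x+a}(Z-a). \tag{7}
$$

Let $H$ be a homogeneous harmonic polynomial of degree $\ell\in\{1,2\}$, let $\kappa\in C_c^\infty(0,\infty)$, and put $\varphi(z)=\kappa(|z|)H(z)$. Convolution with a radial function preserves the form "$H$ times a radial function" [14, Ch. IV]. Hence there are smooth functions $\alpha$ and $\beta$, depending only on $\ell$ and $\kappa$, such that
$$
\mathbb E\big[\varphi(Z)(u(Z-r\theta)-u(Z))\big]=\alpha(r)H(\theta),\qquad \mathbb E\,\varphi(Z-r\theta)=\beta(r)H(\theta).
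$$
The effect of $\varphi$ on the moments of the noise is determined by the numbers
$$\mu_k:=\mathbb E\big[\kappa(|Z|)\,|Z|^{2\ell+2k}\big],\qquad k\ge0.$$
The following lemma shows that these effects can be prescribed separately.

**Lemma 1.** *Let $m\ge3$. For $\ell=1$, the quantities $\alpha^{(i)}(r_j)$, $\beta^{(i)}(r_j)$ and $\mu_k$, where $i,k\ge0$ and $1\le j\le J$, are linearly independent functionals of $\kappa$. The same holds for $\ell=2$ with $i$ restricted to $0$.*

**Definition 2.** Fix an integer $n\ge2$, and let $n_0$ be the largest order of the zeros in Theorem 1. By Lemma 1, choose $\kappa_1$ (for $\ell=1$) and $\kappa_2$ (for $\ell=2$) such that both have $\mu_0=\dots=\mu_n=0$ and, for all $j$ and all $0\le i\le n_0$,
$$
\beta_1(r_j)=r_j,\qquad(\alpha_1-\beta_1)^{(i)}(r_j)=0,\qquad(\alpha_2-\beta_2)(r_j)=r_j^2. \tag{8}
$$
Choose radial functions $\psi_1,\dots,\psi_n\in C_c^\infty$ with $\mathbb E[\psi_k(Z)|Z|^{2i}]=\mathbf 1\{i=k\}\,\mathbb E|Z|^{2i}$ for $0\le i\le n$. For $\eta,\zeta\in(0,1)$ and $B\ge1$, set
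$$
\omega(x)=\frac1{B^2+|x|^2},\qquad g(x)=\eta\,\omega(x)x,\qquad S=\nabla g-\frac{\operatorname{div}g}{m}I,\qquad\Delta=\zeta\eta\,\omega.
$$
The *proposed mechanism* gives $Y-x$ the density $p(1+h_x)$, where
$$
h_x(z)=\kappa_1(|z|)\,g(x)\cdot z+\kappa_2(|z|)\,z^{\mathsf T}S(x)z+\sum_{k=1}^n\big((1-\Delta(x))^{2k}-1\big)\psi_k(z).
$$

**Theorem 3.** *Let $m\ge3$, $C>0$ and $n\ge2$. If $\eta$, $\zeta$ and $1/B$ are small enough, then Definition 2 gives a mechanism with the following properties at every $x\in\mathbb R^m$.*

*(a) For every polynomial $\varphi$ of degree at most $n$,*
$$\mathbb E_{P_x}\varphi(Y-x)=\mathbb E\,\varphi\big((1-\Delta(x))Z\big).$$
*In particular, $\mathbb E_{P_x}Y=x$ and $\operatorname{Cov}_{P_x}(Y)=(1-\Delta(x))^2\frac Cm I$.*

*(b) $\displaystyle\sup_{|x'-x|\le1}D(P_x\|P_{x'})\le\mathrm{KL}^\star-\Delta(x)$.*

*Moreover, $\varepsilon_k(\delta)/k\to\mathrm{KL}^\star$ for every $\delta\in(0,1/2)$.*

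**Remark 2.** The field $g$ is the one Stein used to shrink an observation [8]. Here it changes the shape of the noise and leaves the mean fixed. At a worst-case length $r_j$, the leading change in divergence is $-r_j^2\operatorname{div}g/m$, which is negative everywhere when $m\ge3$. Part of this privacy gain is then spent on reducing the variance. Theorem 1 is what makes (8) a finite list of conditions.

**Remark 3.** The gain $\Delta(x)$ is positive but vanishes at infinity, in agreement with the minimax optimality proved in [1]. On every bounded set of inputs, both the worst-case error and the worst-case divergence improve strictly. Our constants are not explicit, and we claim no numerically significant gain. The privacy comparison concerns the large-composition rate, not the privacy curve at a fixed $k$.

## V. Limits of Domination

**Theorem 4.** *Let $m\ge1$, let $(P_x)$ be any solution of (1), and let $\Gamma(x):=C-\mathbb E_{P_x}|Y-x|^2\ge0$. The average of $\Gamma$ over any ball of radius $T\ge1$ is at most $K/T^2$. Further, $\Gamma=0$ almost everywhere in each of the following cases:*

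*(a) $m\le2$;*

*(b) for every $x$, the vectors $Y-x$ and $x-Y$ have the same law;*

*(c) the mechanism is unbiased and is obtained by applying a fixed Markov kernel to $x+Z$.*

**Remark 4.** By Theorems 3 and 4, an unbiased mechanism can beat the optimal additive one at every input exactly when $m\ge3$, and the decay $|x|^{-2}$ of our gain is the best possible order. Exact symmetry of the noise destroys the gain, although the vanishing of any finite number of odd moments does not. By (c), no choice of estimator reproduces the effect: the channel has to change.

## Appendix A: Proof of Proposition 1

*Step 1: A least favorable shift distribution.* For a probability measure $\rho$ on the closed unit ball, let
$$F(q):=\int D_q\,d\rho+\lambda\int|z|^2q.$$
Consider the convex class of continuous densities $q$ with finite second moment and $|\log q|=O(1+R^2)$. For these, $D_q$ is continuous. Thus $F$ is convex in $q$, and affine and continuous in $\rho$, which ranges over a weakly compact convex set. By (2) and Fan's minimax theorem [15], some $\rho$ satisfies $F\ge\nu$ on the whole class. Averaging over rotations, we may take $\rho$ rotation-invariant.

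If $q$ is any density with finite second moment, then $q*\mathcal N(0,\eta^2I)$ lies in the class. Data processing gives
$$
\int\min\Big\{D_q(a),\frac{|a|^2}{2\eta^2}\Big\}d\rho(a)+\lambda\int|z|^2q+\lambda m\eta^2\ge\nu.
$$
Letting $\eta\to0$, we obtain
$$
F(q)\ge\nu\quad\text{for every density }q. \tag{9}
$$
Hence $F(p)=\nu$, and $D_p=\mathrm{KL}^\star$ holds $\rho$-a.e.

Taking $q=p$ before the limit gives $\frac12\mathrm{KL}^\star\rho(|a|^2\le\mathrm{KL}^\star\eta^2)\le\lambda m\eta^2$. Therefore $\int|a|^{-1}d\rho<\infty$. For $m\ge3$, the Fourier transform of $\sigma_r$ at $\xi$ is at most $K/(r|\xi|)$ in modulus, so $|\hat\rho(\xi)|\le K/(1+|\xi|)$. This has three consequences:

- $M$ maps the Sobolev space $H^k_{\rm loc}$ into $H^{k+1}_{\rm loc}$.
- $\rho^{*(m+1)}$ has a bounded continuous density.
- The density of $\rho^{*2(m+1)}$ is positive at $0$. So, on any given ball, the density of $\rho^{*n}$ is bounded below for all large multiples $n$ of $2(m+1)$.

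*Step 2: Uniqueness and first variations.* Extend $F$ homogeneously to integrable $q\ge0$, writing its first term as $\iint\Phi(q(z),q(z+a))\,dz\,d\rho$ with $\Phi(v,w)=v\log(v/w)-v+w$. Then $F(q)\ge\nu\int q$, with equality at $p$.

Any other optimal noise law is quasi-invariant under shifts, so it has a positive density $q$. Equality in the convexity of $\Phi$ at $(p+q)/2$ shows that $q/p$ is invariant under $\rho$-almost every shift. The shifts that preserve $q/p$ form a closed subgroup, which contains a sphere and so equals $\mathbb R^m$. Thus $q=p$.

The function $l(z,a):=u(z+a)-u(z)$ is integrable under $p\otimes\rho$. Differentiating $F(q)-\nu\int q$ along $q=p(1+\epsilon h)$, for bounded $h$, gives (3) almost everywhere.

Next take $q=p+\epsilon\varphi$ with $\varphi(z)=e^{-|z-z_0|}$. As $\epsilon\downarrow0$, the difference quotients of $\Phi$ decrease, and they are bounded above by the integrable function $\Phi(\varphi(z),\varphi(z+a))$. Monotone convergence gives
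$$
0\le\iint\big[\varphi(z)\,l+\varphi(z+a)(1-e^l)\big]\,dz\,d\rho+\lambda\int|z|^2\varphi.
$$
We have $\varphi(z)\,l\le\varphi(z+a)(e^l/2+K)$ and $\iint\varphi(z+a)e^l\,dz\,d\rho=\int\varphi t$. It follows that
$$
\int_{|z-z_0|\le2}t\le K(1+|z_0|^2). \tag{10}
$$

*Step 3: Smoothness.* By Jensen's inequality, $Mu-u\ge-\log t$. So (3) gives $t+\log t\ge\lambda R^2+1-\nu$, and hence $t\ge c(1+R^2)$. Thus $p\le KMp$, and by iteration $p\le KM^{m+1}p\le K$.

Since $p$ is bounded and has finite variance, $\mathbb E|u(Z)|<\infty$. Integrating $\mathbb E\,u(Z-b)\le\mathrm{KL}^\star+\mathbb E\,u(Z)$ over $|b|\le1$ shows that $u$ is integrable against a positive continuous function. Hence $u\in L^1_{\rm loc}$. By (3), $u\le Mu+\lambda R^2+1$, so $u\le M^{m+1}u+K(1+R^2)$. Therefore $u$ is locally bounded.

Let $\Theta$ be the inverse of $v\mapsto e^v+v$. All its derivatives of positive order are bounded. Equation (3) can be written as
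$$
u=\log t-\log Mp,\qquad \log t=\Theta\big(\lambda R^2+1-\nu+Mu+\log Mp\big). \tag{11}
$$
By Moser's estimate [16, Ch. 13], composition with a smooth function preserves $H^k_{\rm loc}\cap L^\infty_{\rm loc}$. Since $M$ gains a derivative, induction on $k$ shows that $u$ is smooth.

*Step 4: Behavior at infinity.* Regard radial functions as functions of the radius. If $|z|=R\ge2$ and $a\sim\sigma_r$, then $|z+a|$ has density at $R'$ equal to a constant times
$$
(1-\tau^2)^{(m-3)/2}\frac{R'}{Rr},\qquad\text{where }\tau=\frac{R'^2-R^2-r^2}{2Rr}\in[-1,1].
$$
This is at most $K/r$, and it is at least $c$ when $|R'-R|\le r/4$. Choose $d>0$ with $\rho(|a|\ge4d)>0$. Then every radial $\varphi\ge0$ satisfies
$$
c\int_{R-d}^{R+d}\varphi\le M\varphi(R)\le K\int_{R-1}^{R+1}\varphi. \tag{12}
$$

Let $R$ be large. By (10) and (12), each interval $I\subset[R-2,R+2]$ of length $d$ satisfies
$$\int_Ip\int_I\frac1p\le K\int_It\le KR^2.$$
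If $I$ and $I'$ overlap in length at least $d/2$, the Cauchy–Schwarz inequality gives $\int_I(1/p)\int_{I'}p\ge d^2/4$. Multiplying along chains of boundedly many such intervals yields $\int_{R-2}^{R+2}p\int_{R-2}^{R+2}(1/p)\le R^K$. By (12),
$$
Mp(z)\,M(1/p)(z')\le R^K\qquad\text{for }|z-z'|\le1.
$$
Jensen's inequality now gives $0\le Mu+\log Mp\le K\log R$ and $Mp(z)/Mp(z')\le R^K$. Substituting these in (11) proves (4), and hence $u\le KR\log R$.

Let $s(R)=\sup_{|z|\ge R}p$. From $p=Mp/t$ we get $s(R)\le KR^{-2}s(R-1)$. Iterating gives $u\ge cR\log R$. Also, for large $R$, the supremum $s(R-1)$ is attained in the shell $R-1\le|z|\le R$. With (4), this completes (5).

Finally, (11) remains valid when $u$ is replaced by $\tilde u=u-u(z_0)$ and $p$ by $e^{-\tilde u}$. On any ball of fixed radius around $z_0$, the functions $e^{\pm\tilde u}$ are bounded by a power of $2+|z_0|$. The induction in Step 3 then bounds each local Sobolev norm of $\tilde u$ by such a power. So all derivatives of $u$ have polynomial growth. ∎

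## Appendix B: Proof of Theorem 1

The linearization of (3) involves the Markov kernel
$$
\Pi\varphi:=\frac{M\varphi+M(p\varphi)/p}{1+t},
$$
whose steps have length at most $1$.

**Lemma 2.** *Let $w:[0,\infty)\to(0,\infty)$ satisfy $|(\log w)'|\le2$. Let $\gamma$ be continuous with polynomial growth, and suppose $\mathbb E\gamma(Z)=0$ and $|\gamma-\Pi\gamma|\le w(R)$. Then*
$$|\gamma(z)|\le K\Big(w(0)+\int_0^Rw\Big),$$
*where $K$ does not depend on $w$ or $\gamma$.*

*Proof.* Fix $N$ and start the chain at a point of large norm $R$. The probability that one of the first $N$ steps uses the term $M\varphi/(1+t)$ is $O(R^{-2})$. Along the remaining paths the ratios of $p$ telescope. By (4) and (5), those paths end in $\{|z'|>R-1\}$ with probability $O(R^{K-2N})$, where $K$ is the exponent in (5). Choose $N>K/2$ and put $P=\Pi^N$. Then a $P$-step decreases the norm by at least $1$ with probability tending to one as $R\to\infty$, and it never increases the norm by more than $N$.

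Consequently, $U(z):=\int_0^{|z|}w$ satisfies
$$
PU\le U-c\,w(R)\qquad\text{for }R\ge R_0, \tag{13}
$$
with $c$ and $R_0$ independent of $w$. In particular, $V=e^{2R}$ satisfies $PV\le(1-c)V$ for $R\ge R_0$.

We use Harris' theorem [17] in the following form. Suppose $PV\le(1-c)V+K$, and on each sublevel set of $V$ some power of $P$ dominates a fixed nonzero measure. Then $P$ has an invariant law $\pi$, and
$$|P^kf-\pi(f)|\le Ke^{-ck}\,V\sup(|f|/V).$$
The domination holds here by Step 1 of Appendix A, since $\Pi\ge M/(1+t)$.

Let $f=\gamma-P\gamma=\sum_{j<N}\Pi^j(\gamma-\Pi\gamma)$. Then $|f|\le Kw\le Kw(0)V$, $\pi(f)=0$, and $\gamma-\pi(\gamma)=\sum_{k\ge0}P^kf$. Hence $|\gamma-\pi(\gamma)|\le Kw(0)V$. Since $\mathbb E\gamma(Z)=0$ and $\mathbb EV(Z)<\infty$, we obtain $|\gamma|\le Kw(0)V$. This proves the claim on the ball $\{R<R_0\}$.

Let $X_k$ be the $P$-chain started at $z$, and let $T$ be its hitting time of that ball. By (13), for a suitable $K$ the processes $\pm\gamma(X_k)-KU(X_k)$ are submartingales until time $T$. Thus $|\gamma(z)|\le KU(z)+\mathbb E|\gamma(X_{T\wedge k})|$. Since $\mathbb E[V(X_k);T>k]\le(1-c)^kV(z)$, letting $k\to\infty$ finishes the proof. ∎

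We now translate equation (3) and expand in the translation parameter, an idea familiar from Angenent's work on analyticity [18]. Let
$$
\gamma(z,b)=\frac{p(z+b\theta)}{p(z)}-1,\qquad\gamma_n=\frac{\partial_\theta^np}{n!\,p}.
$$
The functions $\gamma_n$, $n\ge1$, are the Taylor coefficients of $\gamma$ in $b$. By Proposition 1, they have polynomial growth and satisfy $\mathbb E\gamma_n(Z)=0$. Comparing (3) at $z+b\theta$ and at $z$ gives
$$
(1+t)(\Pi\gamma-\gamma)=\lambda(2b\,\theta\cdot z+b^2)(1+\gamma)+(M-I)\big(\gamma-\log(1+\gamma)\big)-\gamma\,(M-I)\log(1+\gamma). \tag{14}
$$
The large factor $t$ does not appear on the right side, and the estimate below depends on this.

Put $w_n(R)=\log^n(e+n+R)$. These weights satisfy $0\le(\log w_n)'\le1$ and $w_jw_k\le w_{j+k}$, and so $Mw_n\le e\,w_n$. Let $A_n=\sup|\gamma_n|/w_n$, and form the formal series $A(b)=\sum_{n\ge1}A_nb^n$. Let $E_n$ be the coefficient of $b^n$ in
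$$
(b+b^2)(1+A)+\frac{A^2}{1-A}.
$$
It involves only $A_1,\dots,A_{n-1}$, which we assume finite by induction. Taking the coefficient of $b^n$ in (14) and using (4), we get
$$
|\gamma_n-\Pi\gamma_n|\le KE_n\Big(\frac{w_{n-1}(R)}{1+R}+\frac{w_n(R)}{(1+R)^2}\Big).
$$
The right side is an admissible weight in Lemma 2. Therefore
$$|\gamma_n|\le KE_n\big(w_{n-1}\log(e+R)+w_n\big)\le KE_nw_n,$$
so $A_n\le KE_n$, with $K$ independent of $n$. Hence $A$ is dominated, coefficient by coefficient, by the solution of
$$\tilde A=K\Big[(b+b^2)(1+\tilde A)+\frac{\tilde A^2}{1-\tilde A}\Big],\qquad\tilde A(0)=0.$$
This solution is analytic near $0$ by the implicit function theorem. Thus $A_n\le K^n$, which is (6).

Since $D(r)=\int p(z+r\theta)u(z)\,dz-\mathbb E\,u(Z)$, we have $D^{(n)}(r)=n!\,\mathbb E[\gamma_n(Z)u(Z-r\theta)]$. Using $w_n(R)\le w_n(0)e^R$ and (5), we obtain
$$
|D^{(n)}(r)|\le K^{n+1}\big(n\log(e+n)\big)^n\qquad\text{for }|r|\le2.
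$$
The series $\sum_n1/(n\log(e+n))$ diverges. By the Denjoy–Carleman theorem [19, Thm. 1.3.8], a function with these bounds that vanishes to infinite order at a point vanishes identically. But $\mathrm{KL}^\star-D(0)>0$. So every zero of $\mathrm{KL}^\star-D$ has finite order and is isolated, and $\mathcal W$ is finite. It is nonempty because it carries the radius under $\rho$. ∎

## Appendix C: Proof of Theorem 2

Constants in this appendix depend only on $m$. Write $C=(2m+1)\eta^2$. Since $J\ge1$, we may assume $\eta<1/2$.

Let $A$ be uniform on the unit ball and independent of $Z$. For each $z$, Jensen's inequality gives
$$
\mathbb E\log p(z+A)\le\log\mathbb E\big[p(z+A)|z+A|^2\big]-\mathbb E\log|z+A|^2\le\log C+K.
$$
The Gaussian maximum entropy bound gives $\mathbb E\,u(Z)\le m\log\eta+K$. Thus
$$
\mathrm{KL}^\star\ge\mathbb E\,u(Z+A)-\mathbb E\,u(Z)\ge(m+2)\log(1/\eta)-K. \tag{15}
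$$

For an upper bound, let $\phi_\eta$ be the density of $\mathcal N(0,\eta^2I)$, and set
$$
q=(1-2\eta^2)\phi_\eta+\frac{\eta^2}J\sum_{j=1}^J\phi_\eta*\sigma_{r_j}+\eta^2\phi_1.
$$
Its second moment is at most $C$, so (9) gives $\mathrm{KL}^\star\le\int D_q\,d\rho$.

Suppose $|a|=r_j$. The ball of radius $\eta$ around $-a$ has $\sigma_{r_j}$-measure at least $c\eta^{m-1}$, so
$$q(z-a)\ge c\,(\eta/J)\,e^{-|z|^2/\eta^2}.$$
To bound $-\int q(z)\log q(z-a)\,dz$, use this estimate on the first component of $q(z)$. On the other components use $q\ge\eta^2\phi_1$, which shows that they contribute at most $K$. Since also $q\le\eta^{-m}$,
$$
D_q(a)\le(m+1)\log(1/\eta)+\log J+K.
$$
Comparison with (15) gives $J\ge c/\eta$. ∎

## Appendix D: Proof of Lemma 1

Take $H=z_1$ if $\ell=1$, and $H=z_1^2-|z|^2/m$ if $\ell=2$. Multiply the definitions of $\alpha$ and $\beta$ by $H(\theta)$ and integrate over $\sigma$. Each functional in the lemma then becomes, up to a positive constant, the integral of $\kappa(|z|)H(z)$ against a kernel of the form "$H$ times a radial function". A linear relation among the functionals therefore gives the pointwise identity
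$$
\sum_{j,i}\partial_r^i\Big|_{r=r_j}\int H(\theta)\big[b_{ji}\,p(z+r\theta)+a_{ji}\,p(z)u(z-r\theta)\big]d\sigma(\theta)+p(z)H(z)Q(|z|^2)=0, \tag{16}
$$
where the sum is finite and $Q$ is a polynomial. We show in turn that $Q$, $b$ and $a$ vanish.

*Step 1: Tilted moments.* For real $\xi\to\infty$, let $\mathbb E_\xi$ denote expectation under the density proportional to $e^{\xi z_1}p(z)$. Put
$$v(\xi)^2=\lambda^{-1}\int e^{\xi a_1}d\rho(a).$$
For a polynomial $G$ with $G(1)\ne0$ and $r>0$, Laplace's method gives
$$
\int G(\theta_1)e^{r\xi\theta_1}d\sigma\sim c\,G(1)\,(r\xi)^{-(m-1)/2}e^{r\xi}. \tag{17}
$$
Hence $v^2\sim c\,\xi^{-(m-1)/2}e^{r_*\xi}$, where $r_*$ is the largest radius charged by $\rho$.

The definition of $t$ gives, for every polynomial $\varphi$,
$$
\mathbb E_\xi[t(Z)\varphi(Z)]=\int e^{\xi a_1}\,\mathbb E_\xi\varphi(Z+a)\,d\rho(a).
$$
Taking $\varphi=(1+|z|^2)^k$ and using (4), we get $\mathbb E_\xi|Z|^k=O(v^k)$ for each $k$. By (3) and (4), $t=\lambda R^2+O(1+R)$. The same identity therefore yields
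$$
\mathbb E_\xi\big[|Z|^2\varphi(Z)\big]=v^2\,\mathbb E_\xi\varphi(Z)+O(v^{\deg\varphi+1}). \tag{18}
$$

Let $y(\xi)=\mathbb E_\xi Z_1$, so that $0\le y=O(v)$. Rotation invariance of the Laplace transform of $p$ gives $\mathbb E_\xi Z_i^2=y/\xi$ for $i\ge2$. With (18), this gives $\mathbb E_\xi Z_1^2=v^2+O(v)$. Also $\mathbb E_\xi Z_1^2=y'+y^2$. By the mean value theorem, each interval $[k,k+1]$ contains a point where $0\le y'\le y(k+1)=O(v)$. At these points $y=v+O(1)$.

From now on, let $\xi\to\infty$ along these points. By (18), for both values of $\ell$,
$$
\mathbb E_\xi\big[H(Z)|Z|^{2k}\big]=H(e_1)\,v^{\ell+2k}\big(1+O(1/v)\big), \tag{19}
$$
where $e_1$ is the first basis vector.

*Step 2: $Q=0$ and $b=0$.* By (6), $\partial_\theta^iu=O(\log^i(e+R))$ for $i\ge1$. For $i=0$ we may subtract $u(z)$ inside the integral in (16), since $\int H\,d\sigma=0$. So the terms involving $u$ are $O(p\log^K(e+R))$. By Jensen's inequality, $\mathbb E_\xi\log^K(e+|Z|)=O(\xi^K)$. Integrating (16) against $e^{\xi z_1}$ and normalizing, we get
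$$
f(\xi)+\mathbb E_\xi\big[H(Z)Q(|Z|^2)\big]=O(\xi^K),\qquad f(\xi):=\sum_{j,i}b_{ji}\int H(\theta)(-\xi\theta_1)^ie^{-r_j\xi\theta_1}d\sigma. \tag{20}
$$

If $b\ne0$, let $r_\circ$ be the largest radius with a nonzero coefficient, and let $d$ be the highest order occurring at that radius. By (17), $f$ is asymptotic to a nonzero multiple of $\xi^{d-(m-1)/2}e^{r_\circ\xi}$.

Suppose $Q\ne0$ has degree $k$. By (19) and (20), $f/v^{\ell+2k}$ converges exponentially fast to a nonzero constant. In particular $b\ne0$, and $f$ and $v^{\ell+2k}$ have the same exponential rate and the same leading power of $\xi$. We rule this out in three cases.

- *$\ell=1$ and $m$ even.* Comparing powers in $f^2$ and $(v^2)^{2k+1}$ gives $2d-(m-1)=-(2k+1)(m-1)/2$. The right side is not an integer.

- *$\ell=1$ and $m$ odd.* The density of $\theta_1$ is a polynomial of degree $m-3$. Integrating by parts, we find that $f=e^{r_\circ\xi}L_1(\xi)$ and $v^2=e^{r_*\xi}L_0(\xi)$ up to exponentially smaller terms, where $L_0$ and $L_1$ are Laurent polynomials. The lowest power in $L_0$ is $\xi^{-(m-2)}$. Exponentially fast convergence forces $L_1^2$ to be a constant multiple of $L_0^{2k+1}$. But the lowest power of the former is even, and that of the latter is odd.

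- *$\ell=2$.* Here $d=0$, so comparing powers gives $k=0$, and then $r_\circ=r_*$. It follows that $\int\theta_1^2e^{r_*\xi\theta_1}d\sigma\big/\int e^{r_*\xi\theta_1}d\sigma$ converges exponentially fast. But Laplace's method shows that this ratio equals $1-(m-1+o(1))/(r_*\xi)$.

Thus $Q=0$. Then $f=O(\xi^K)$ by (20), which forces $b=0$.

*Step 3: $a=0$.* Identity (16) now reads $\chi*u=0$ for a compactly supported distribution $\chi$. The Fourier transform of $\chi$ is $H$ times an entire function of the radius [14, Ch. IV]. Suppose $a\ne0$. Then this entire function is not identically zero, because the Laplace transform of $\chi$ along $e_1$ has the same form as $f$.

Since $u$ is radial, every rotation of $\chi$ also annihilates $u$. So, in some ball around the origin, the tempered distribution $\hat u$ is supported in $\{0\}$. Choose a Schwartz function $\psi$ with integral $1$ and Fourier transform supported in that ball. Then $u*\psi$ is a polynomial. But (4) gives $u*\psi=u+O(\log(e+R))$, which has order $R\log R$ by (5). No polynomial grows at that rate. ∎

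## Appendix E: Proof of Theorem 3

Constants here may depend on the chosen functions $\kappa_1,\kappa_2,\psi_k$, but not on $\eta$, $\zeta$, $B$ or $x$. The matrix $\nabla g=\eta(\omega I-2\omega^2xx^{\mathsf T})$ is symmetric, and
$$
\operatorname{div}g\ge(m-2)\eta\omega,\qquad|g|^2\le\eta^2\omega,\qquad|\nabla g|\le K\eta\omega,\qquad|\nabla^2g|\le K\eta\omega/B.
$$
Also $\omega(x+a)\le K\omega(x)$ for $|a|\le1$. Thus $\|h_x\|_\infty\le K\eta\sqrt{\omega(x)}$, which is at most $1/2$ for small $\eta$.

*Moments.* Every polynomial of degree at most $n$ is a sum of terms $H(z)|z|^{2i}$, with $H$ homogeneous and harmonic and $i\le n$. If $H$ is constant, (a) follows from the choice of the $\psi_k$. The case $i=0$ shows that $p(1+h_x)$ is a probability density. If $\deg H\in\{1,2\}$, both sides of (a) vanish because $\mu_i=0$. If $\deg H\ge3$, both vanish by orthogonality of spherical harmonics.

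*Privacy.* Let $a=r\theta$ with $0\le r\le1$. Then
$$
D(P_x\|P_{x+a})=\mathbb E\Big[(1+h_x(Z))\Big(u(Z-a)-u(Z)+\log\frac{1+h_x(Z)}{1+h_{x+a}(Z-a)}\Big)\Big].
$$
This equals $D(r)$ plus the expression (7), with an error $O(\|h_x\|_\infty^2+\|h_{x+a}\|_\infty^2)=O(\eta^2\omega)$. The radial terms of $h$ contribute $O(\zeta\eta\omega)$ to (7). Expanding $g(x+a)$ and $S(x+a)$ around $x$, we obtain
$$
\begin{aligned}
D(P_x\|P_{x+a})={}&D(r)+(\alpha_1-\beta_1)(r)\,g(x)\cdot\theta\\
&+\theta^{\mathsf T}\big[(\alpha_2-\beta_2)(r)\,S(x)-r\beta_1(r)\nabla g(x)\big]\theta\\
&+O\big((\eta+\zeta+B^{-1})\,\eta\,\omega(x)\big).
\end{aligned} \tag{21}
$$

At $r=r_j$, the second line equals $-r_j^2\operatorname{div}g(x)/m$ by (8). Since $m\ge3$, continuity gives a neighborhood $\mathcal U$ of $\mathcal W$ in $[0,1]$ on which that line is at most $-c\eta\omega(x)$. This neighborhood does not depend on $x$ or on the parameters.

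By Theorem 1 and (8), we may shrink $\mathcal U$ so that $|\alpha_1-\beta_1|\le K(\mathrm{KL}^\star-D)$ on it. Since $|g|\le\eta$, the first line of (21) is then at most $\mathrm{KL}^\star$ on $\mathcal U$ for small $\eta$. Taking $\eta+\zeta+B^{-1}$ small proves the bound in (b) for $r\in\mathcal U$. Outside $\mathcal U$ we have $D(r)\le\mathrm{KL}^\star-c$, while $\Delta$ and all other terms in (21) are $O(\eta)$. This proves (b).

*Composition.* By (4), the log-likelihood ratio between neighboring inputs is $O(\log(e+|Y-x|))$, and the noise density is at most $3p/2$. The variance of this ratio is therefore uniformly bounded, so [1, Thm. 1] applies. The limit of $\varepsilon_k(\delta)/k$ is at most $\mathrm{KL}^\star$ by (b), and at least $\mathrm{KL}^\star$ because the mechanism is feasible for (1). ∎

## Appendix F: Proof of Theorem 4

Let $N_x$ be the law of $Y-x$ under $P_x$. For a probability density $\pi$, write $N_\pi=\int\pi(x)N_x\,dx$. Its second moment is $C-\int\pi\Gamma$.

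*The average bound and case (a).* We use Blyth's method [20], with a KL analogue of the van Trees inequality. Let $X\sim\pi$ and $Y\sim P_X$. Apply the map $(x,y)\mapsto y-x$ to the laws of $(X,Y)$ and $(X-a,Y)$. Data processing and the chain rule give
$$D_{N_\pi}(a)\le D_\pi(-a)+\mathrm{KL}^\star\qquad\text{for }|a|\le1.$$

Suppose $\log\pi$ is $1$-Lipschitz, and let $l=\log\pi(x)-\log\pi(x+a)$. Then
$$D_\pi(-a)=\int\pi\,(e^{-l}-1+l)\le K\int\pi\,l^2\le K\int\pi\,|\nabla\log\pi|^2.$$
Applying (2) to $N_\pi$ gives
$$
\int\pi\Gamma\le K\int\pi\,|\nabla\log\pi|^2. \tag{22}
$$
Both sides are homogeneous in $\pi$, so $\pi$ need not be normalized. The choice $\pi=e^{-|x-x_0|/T}$ proves the average bound.

For $m\le2$, take $\pi=\exp(-\eta(1+|x|^2)^{\eta/2})$. Direct integration shows that the right side of (22) is $O(\eta)$ as $\eta\to0$, while $\pi\to1$ pointwise. Fatou's lemma gives $\int\Gamma=0$.

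*A band-limited prior.* Choose a real even Schwartz function $\psi$ with integral $1$, whose Fourier transform is supported in a ball of radius at most $1$ on which $\hat p\ne0$. For $|a|\le1$, define $\psi_a$ by $\hat\psi_a(\xi)=\hat\psi(\xi)/\cos(a\cdot\xi/2)$. These functions have integral $1$ and form a bounded family in the Schwartz space.

Let $\pi_0$ be the density proportional to $(1+|x|/T)^{-m-1}$. Then
$$|\pi_0(x-y)/\pi_0(x)-1|\le(1+|y|/T)^{m+1}-1.$$
So $(\pi_0*\psi_a)/\pi_0\to1$ as $T\to\infty$, uniformly in $x$ and $a$. For large $T$, the functions $w_a=\pi_0*\psi_a$ and $\pi=\pi_0*\psi$ are therefore positive probability densities. By construction,
$$
w_a(x+a/2)+w_a(x-a/2)=2\pi(x).
$$

*Case (b).* For $|a|\le1$, privacy gives $D(N_x\|T_aN_{x+a})\le\mathrm{KL}^\star$ and $D(N_{x+a}\|T_{-a}N_x)\le\mathrm{KL}^\star$. Since the noise laws are symmetric, reflection turns the second bound into $D(N_{x+a}\|T_aN_x)\le\mathrm{KL}^\star$. Average this bound and the first, each with weight $\frac12w_a(x+a/2)\,dx$. Joint convexity gives $D_{N_\pi}(a)\le\mathrm{KL}^\star$. By (2), $\int\pi\Gamma\le0$.

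*Case (c).* By (a) we may assume $m\ge3$, so that $p$ is a Schwartz function. Let $d(y)=\mathbb E[Y\mid x+Z=y]-y$. Jensen's inequality gives
$$
C-\Gamma(x)\ge\mathbb E|Z+d(x+Z)|^2\ge C+2\,\mathbb E[Z\cdot d(x+Z)].
$$
The first inequality implies $\mathbb E|d(x+Z)|^2\le4C$, so $d$ is uniformly locally square integrable. Unbiasedness means that $p*d=0$.

Since $\hat p\ne0$ on the support of $\hat\psi$, we can write $\psi*(z_ip)=\varphi_i*p$ with $\varphi_i$ a Schwartz function. Hence $\psi*(z_ip)*d_i=0$ for each $i$, and so $\int\pi(x)\,\mathbb E[Z\cdot d(x+Z)]\,dx=0$. Again $\int\pi\Gamma\le0$.

In cases (b) and (c), $\pi>0$ and $\Gamma\ge0$, so $\Gamma=0$ almost everywhere. ∎
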